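# Control of SIR Epidemics: A Sharp Noise Threshold for Sacrificing Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much measurement error an isolation strategy can tolerate before it must give up optimality to keep an SIR epidemic below an infection threshold $\bar I$. The model is deterministic, its two rates are unknown constants in a fixed supercritical box, and the initial infection level lies in $[\bar I^m,\bar I/2]$ for a fixed $m>1$. The isolation rate can exceed every possible growth rate, and the sampled states carry arbitrary errors of size at most $v=\eta\bar I$. For small $\bar I$ and $1\le\eta\le\bar I^{-1/16}$, we prove that the least worst-case additional cost of a feasible strategy has order $\bar I^{-1/2}\ln(2\eta)+e^{2\Lambda\eta}$, up to a factor $\eta^4$ in the second term. Here $\Lambda$ is an explicit width of the box. If $\Lambda>0$, there is therefore a sharp threshold at $v=\bar I\ln(1/\bar I)/(2\Lambda)$ as $\bar I\to0$. Below it, feasibility can be guaranteed at asymptotically optimal cost. Above it, every feasible strategy pays an unbounded multiple of the optimal cost in the worst case.

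## 1 Introduction

When an epidemic is known exactly, the cheapest way to keep it below a threshold $\bar I$ is to let infections reach $\bar I$ and hold them there until herd immunity [1]; see [2] for the analogous result on lockdowns. Optimal interventions can be fragile [3], and feasibility under uncertainty has been pursued through funnel control [4], robust predictive control [5] and barrier functions [6].

The closest work to ours is by She, Xin, Sundaram and Paré [7], extending [8]. They estimate a box containing the model parameters from samples with bounded error. They then obtain feasibility by overestimating the epidemic, and bound the additional cost in terms of the switching times of their strategy. This leaves open how much of the cost is unavoidable.

Several obstacles to learning are known. SIR parameters are hard to identify early in an outbreak [9], and uncertain node states raise the budget needed to cure a network epidemic [10]. Saligrama [11] derives general regret lower bounds when safety limits the information a controller can gather. These results do not determine the additional cost for the problem in [7], and we know of no published lower bound on it.

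We consider measurement errors $v\ge\bar I$. In this regime a sensor may report zero infections throughout every feasible trajectory. Under Assumption 1 below, for small $\bar I$ and $1\le\eta=v/\bar I\le\bar I^{-1/16}$, our contributions are:

- We prove that every feasible strategy, whatever estimator it uses, has worst-case additional cost at least $c(\bar I^{-1/2}\ln(2\eta)+e^{2\Lambda\eta})$.
- We construct a feasible strategy with additional cost at most $C(\bar I^{-1/2}\ln(2\eta)+\eta^4e^{2\Lambda\eta})$. It uses only the measured susceptible state.
- For $\Lambda>0$, we locate the noise level at which optimality must be sacrificed, including its leading constant.

By comparison, the strategy of [7], run with a fixed box that is not a point, has infinite worst-case cost for small $\bar I$ (Remark 1).

Our construction borrows three ideas: set-membership estimation [12], a slow scan of a controller parameter as in universal adaptive control [13], and the use of expanding dynamics to see below a sensor's resolution [14]. Amplifying an oscillation parametrically and reversing the process is a known technique in precision measurement [15].

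Section 2 formulates the problem. Section 3 proves the lower bounds. Section 4 constructs the strategy and derives the threshold, and Section 5 concludes.

### Notation

We write $\varepsilon=\bar I$ and $\omega=\sqrt\varepsilon$. Positive constants $c,C$ may change between lines, and depend only on the fixed data in Assumption 1. We write $f\asymp g$ if $cg\le f\le Cg$. The symbol $o(\cdot)$ refers to $\varepsilon\to0$, uniformly in $\eta$, the unknowns and the errors.

## 2 Problem Formulation

In this section, we specify the uncertainty and the class of strategies, and express the additional cost as an integral.

### 2.1 Spreading Model and Uncertainty

As in [7], the susceptible and infected proportions obey
$$\dot S=-\beta SI,\qquad \dot I=(\beta S-\gamma-u)I,\tag{1}$$
with a measurable isolation rate $u(t)\in[0,\bar u]$. Initially $I(0)=I_0$ and $S(0)=1-I_0$. We call $\theta=(\beta,\gamma,I_0)$ a *scenario*. With $w=I/\varepsilon$ and $x=\beta S-\gamma$, we have $\frac{d}{dt}\ln w=x-u$ and $\dot x=-\beta^2SI$.

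**Assumption 1.** The scenario lies in
$$\Theta=[\beta_-,\beta_+]\times[\gamma_-,\gamma_+]\times[\varepsilon^m,\varepsilon/2],$$
where $0<\gamma_-\le\gamma_+<\beta_-\le\beta_+$, $m>1$ and $\bar u>\beta_+-\gamma_-$. At times $0,h,2h,\dots$ the controller receives reports with $|\hat S-S|\le v$ and $|\hat I-I|\le v$. The errors are otherwise arbitrary. The data $\beta_\pm,\gamma_\pm,m,\bar u,h$ are fixed. The controller knows these data, $\varepsilon$ and $v$.

The growth rate $r=\beta-\gamma$ ranges from $r_-=\beta_--\gamma_+$ to $r_+=\beta_+-\gamma_-$. The smallest transmission rate compatible with $r$ is $B(r)=\max\{\beta_-,r+\gamma_-\}$, and we use this formula for all real $r$. The width of the box is
$$\Lambda=\int_{r_-}^{r_+}\frac{dr}{B(r)}=\ln\frac{\beta_+}{\beta_-}+\frac{\gamma_+-\gamma_-}{\beta_-}.\tag{2}$$
All lemmas and theorems below use Assumption 1, take $\varepsilon$ sufficiently small, and require
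$$1\le\eta=v/\varepsilon\le\varepsilon^{-1/16}.\tag{3}$$

### 2.2 Optimal Control Problem

A *strategy* is a deterministic rule that chooses the input on each interval $[jh,(j+1)h)$ from the reports up to time $jh$. It is *feasible* if $w\le1$ at all times, for all scenarios and all admissible errors.

The cost is $J=\int_0^\infty u\,dt$. Let $J^*(\theta)$ be the least cost of keeping $w\le1$ when $\theta$ is known. We study
$$\mathcal C^*=\inf_{\text{feasible strategies}}\ \sup_{\theta,\ \text{errors}}\big(J-J^*(\theta)\big).$$
The optimal input for known $\theta$ is $u=0$ until $w=1$, then $u=x$ until $x=0$, and then $u=0$ [1, Thm. 1]. The next proof also recovers this fact.

**Lemma 1.** *We have $J^*(\theta)\asymp1/\varepsilon$. Every input that keeps $w\le1$ satisfies*
$$\int_0^\infty u(1-w)\,dt\ \le\ J-J^*(\theta)\ \le\ 1+\int_0^\infty u(1-w)\,dt.\tag{4}$$

**Proof.** Let $S_h=\gamma/\beta$ and
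$$V=I+S-S_h-S_h\ln(S/S_h)\ge I.$$
Then $V(0)\asymp1$ and $\dot V=-uI$, so
$$J=\int_0^\infty u(1-w)\,dt+\frac{V(0)-V(\infty)}{\varepsilon}.$$
If $J=\infty$, the integral is infinite too. If $J<\infty$, then $S$ reaches $S_h$, since otherwise $I\ge I_0e^{-J}$ forever and $S\to0$. At that time $V=I\le\varepsilon$, so $0\le V(\infty)\le\varepsilon$. The input described above has $u(1-w)=0$ and $V(\infty)=\varepsilon$. Hence $J^*=V(0)/\varepsilon-1$, and (4) follows. ∎

**Remark 1.** The strategy analyzed in [7, Thms. 3 and 4], run with our box, waits until an upper estimate of $I$ reaches $\varepsilon$. It then applies $u=\beta_+\hat S_{\max}-\gamma_-$, where $\hat S_{\max}\ge S$, until this expression vanishes.

Fix $(\beta,\gamma)\ne(\beta_+,\gamma_-)$. When isolation starts, $1-S=O(\varepsilon)$, because $V$ has been constant. Afterwards, while $S\ge S_h$,
$$u-x\ge g:=(\beta_+-\beta)S_h+\gamma-\gamma_->0.$$
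Thus $I$ decays at rate at least $g$, and $S$ falls by at most a further $\beta\varepsilon/g$. For small $\varepsilon$, herd immunity is never reached and $J=\infty$, even with exact measurements.

### 2.3 Problem Statement

**Problem 1 (Unavoidable Cost).** How large must the additional cost of a feasible strategy be?

**Problem 2 (Attainability).** Can a strategy approach this bound?

**Problem 3 (Tolerable Noise).** For which $v$ can a feasible strategy guarantee $J/J^*\to1$ as $\varepsilon\to0$?

We address Problem 1 in Section 3, and Problems 2 and 3 in Section 4.

## 3 Limits of Estimation from Noisy States

In this section, we prove two lower bounds. The first needs only uncertainty in the rates, and the second only uncertainty in the initial state.

### 3.1 Uncertain Growth Rate

A scenario can stay hidden until $S$ has fallen by about $2v$. To reveal itself without exceeding the threshold, it must accumulate $\int w\,dt\approx2\eta/\beta$. At time $t$, however, only growth rates in a range of width about $1/t$ can be near the threshold together. Comparing these two facts gives an exponential waiting time.

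**Theorem 1.** $\mathcal C^*\ge c\,e^{2\Lambda\eta}-3\eta$.

**Proof.** Since $\mathcal C^*\ge0$, we may assume that $\Lambda>0$ and that $\eta$ exceeds a large constant. Fix a feasible strategy, and let $u$ be its response to the constant reports $(\hat S,\hat I)=(1-v,0)$. Apply $u$ to the scenarios
$$\theta_r=(B(r),\,B(r)-r,\,\varepsilon/2)\in\Theta,\qquad r\in[r_-,r_+].$$
Let $\tau_r\le\infty$ be the first time that $S_r=1-2v$.

The constant reports are admissible for $\theta_r$ up to time $\tau_r$. Indeed, if they are admissible up to one sampling time, feasibility gives $I_r\le\varepsilon\le v$ up to the next. Thus $w_r\le1$ on $[0,\tau_r]$, and this segment begins an actual closed-loop trajectory.

*Step 1: reduction to a waiting time.* For finite $t\le\tau_r$, the bounds $x_r\ge r_-/2$ and $w_r(t)\le1$ give $\int_0^tu\ge r_-t/2-1$. Also $\int_0^tuI_r\le1-S_r(t)\le2v$. By (4), the additional cost is at least $r_-t/2-3\eta$.

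It therefore suffices to prove $T:=\sup_r\tau_r\ge ce^{2\Lambda\eta}$, and we may assume $T\le e^{2\Lambda\eta}$. Integrating $\dot S_r$ gives
$$\frac{2\eta-1}{B(r)}\le\int_0^{\tau_r}w_r\,dt\le C\eta.\tag{5}$$
In particular, $T\ge1$.

*Step 2: separation of scenarios.* Put $L=\eta^3$ and $Y=4\Lambda\eta$, so that $T^2e^{-Y}\le1$. Let $s_r$ be the first time in $[L,\tau_r]$ at which $w_r\ge e^{-Y}$, or $\infty$ if there is none. Set $\tau_r^\circ=\min\{\tau_r,s_r+L\}$.

For $t\le\tau_r^\circ$, the kernel $s(t-s)/t$ is at most $L$ when $s\le L$ or $s\ge s_r$. At other times $I_r(s)\le\varepsilon e^{-Y}$. Hence
$$\int_0^t\frac{s(t-s)}t\,I_r(s)\,ds\le CLv+\varepsilon T^2e^{-Y}\le C\varepsilon\eta^4.\tag{6}$$
We use this bound as in the classical Lyapunov-type tests for disconjugacy [16, Ch. XI]. Let $r<r'$, $t\le\min\{\tau_r^\circ,\tau_{r'}^\circ\}$ and $E=\ln(w_{r'}/w_r)$. Then $E(0)=0$ and
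$$\dot E=r'-r-B(r')(1-S_{r'})+B(r)(1-S_r).$$
The function $B$ is 1-Lipschitz, $S_r(t)=S_r(0)\exp(-B(r)\int_0^tI_r)$, and $|I_{r'}-I_r|\le(I_r+I_{r'})|E|$. Therefore
$$|\dot E(t)-(r'-r)|\le Cv(r'-r)+\beta_+^2\int_0^t(I_r+I_{r'})|E|\,ds.$$
Integrate once more and apply (6). The bounded function $\phi(t)=E(t)/((r'-r)t)$ then satisfies
$$|\phi-1|\le Cv+C\varepsilon\eta^4\sup|\phi|.$$
By (3), $\varepsilon\eta^4=o(1/\eta)$. It follows that
$$\ln w_{r'}(t)-\ln w_r(t)\ge\frac{(r'-r)\,t}{1+1/\eta}.\tag{7}$$

*Step 3: few scenarios linger.* Say that $r$ *lingers* if $\tau_r>s_r+L$. Suppose $r<r'$ both linger, with $s_r,s_{r'}\in[jL,(j+1)L)$ for an integer $j\ge1$. Then (7) applies at $t=s_r$. There $w_r\ge e^{-Y}$ and $w_{r'}\le1$, so $r'-r\le2Y/(jL)$.

Summing over $j\le T$, we cover all lingering rates by finitely many intervals of total length at most $2Y(1+\ln T)/L\le C/\eta$. Let $G$ be the rest of $[r_-,r_+]$. On $G$ we have $\tau_r^\circ=\tau_r$.

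*Step 4: counting in two ways.* Fix $t>0$ and let $G_t=\{r\in G:\tau_r\ge t\}$. For $r\in G_t$, inequality (7) and $w_{r'}(t)\le1$ give
$$w_r(t)\le\exp\Big(-\frac{(\sup G_t-r)\,t}{1+1/\eta}\Big).$$
Thus $\int_{G_t}w_r(t)\,dr\le\min\{r_+,(1+1/\eta)/t\}$. By (2), (5) and Fubini's theorem,
$$(2\eta-1)\Big(\Lambda-\frac C\eta\Big)\le\int_G\int_0^{\tau_r}w_r\,dt\,dr\le r_++\Big(1+\frac1\eta\Big)\ln T.$$
Hence $\ln T\ge2\Lambda\eta-C$. ∎

### 3.2 Uncertain Initial State

We next compare two scenarios $\theta,\theta'$ under the same input. Define
$$E=\ln\frac{I'}I,\quad \sigma=\ln\frac{S'}S,\quad \lambda=\ln\frac{\beta'}\beta,\quad P=\frac{x'-x}\omega,$$
$$\chi=\lambda+\sigma,\quad F=E+\lambda+\chi,\quad d=|F|+|P|+|\chi|.$$
Primes always refer to $\theta'$. With $q=\beta^2Sw$, the model (1) gives
$$\begin{aligned}\dot E&=\omega P,&\dot P&=-\omega q(e^F-1),\\ \dot F&=\omega P+\dot\chi,&\dot\chi&=\dot\sigma=-\varepsilon\beta w(e^{F-\chi}-1).\end{aligned}\tag{8}$$
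Near the threshold, the pair $(F,P)$ oscillates with period of order $1/\omega$. Over a time $O(1/\varepsilon)$, its amplitude can change by a large factor only if $w$ departs from $1$.

**Lemma 2.** *Suppose $\theta$ has $w\le1$ and $x\ge0$ on $[t_a,t_b]$. For a sufficiently large $C$, let*
$$\Gamma=C\exp\Big(C\int_{t_a}^{t_b}\big(\omega(1-w)+\varepsilon\big)dt\Big).$$
*If $\Gamma d(t_a)<1$, then $d(t_a)/\Gamma\le d(t)\le\Gamma d(t_a)$ on $[t_a,t_b]$.*

**Proof.** Let $H=\frac12P^2+\beta^2S(e^F-1-F)+\frac12\chi^2$. While $d\le1$, we have $H\asymp d^2$, because $S\ge\gamma/\beta$. By (8),
$$\dot H=\omega\beta^2S(1-w)P(e^F-1)+O(\varepsilon d^2).$$
Hence $|\dot H|\le C(\omega(1-w)+\varepsilon)H$. Grönwall's inequality gives both bounds, and the upper bound prevents $d$ from reaching $1$. ∎

A strategy must therefore either leave room for a hidden oscillation or move away from the threshold to change it. Both options have a cost.

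**Theorem 2.** $\mathcal C^*\ge c\,\varepsilon^{-1/2}\ln(2\eta)$.

**Proof.** Run a feasible strategy with exact reports on a scenario $\theta$ with $I_0=\varepsilon/4$. Let $T=r_-/(2\beta_+^2\varepsilon)$, so that $x\ge r_-/4$ on $[0,T]$. Put $X=\omega\int_0^T(1-w)\,dt$. Since $u=x-\dot w/w$ and $\ln w-w\le-1$,
$$\int_0^Tu(1-w)=\int_0^Tx(1-w)-\big[\ln w-w\big]_0^T\ge\frac{r_-X}{4\omega}-1.$$
By (4), it suffices to show $X\ge c\ln(2\eta)$.

On $[0,T]$, the factor in Lemma 2 satisfies $\Gamma\le Ce^{CX}$. Let $\theta'$ have the same rates as $\theta$ and initial value $e^a\varepsilon/4$, where $a=c_1\eta\omega/\Gamma$. Then $a/2\le d(0)\le2a$, so
$$\frac{c_1\eta\omega}{2\Gamma^2}\le d\le2c_1\eta\omega\quad\text{on }[0,T].\tag{9}$$
Here $\lambda=0$ and $\beta(S'-S)=\omega P$. Consequently $\chi=\sigma=O(\omega|P|)$ and $d\asymp|E|+|P|$. For a small constant $c_1$, we also get $|S'-S|\le v$ and $|I'-I|\le v$. The reports are thus admissible for $\theta'$, and feasibility forces $w'\le1$ on $[0,T]$.

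Considering $w\ge1/2$ and $w<1/2$ separately gives $|E|\le C(2-w-w')$. Moreover,
$$\int_0^T(w-w')\,dt=\frac{\sigma(T)-\sigma(0)}{\beta\varepsilon}=O(\eta).$$
Therefore $\int_0^T|E|\le C(X/\omega+\eta)$.

Now integrate $\frac d{dt}(EP)=\omega P^2-\omega qE(e^F-1)$ and use the upper bound in (9):
$$\int_0^T(E^2+P^2)\,dt\le C\eta^2\omega+C\eta\omega\int_0^T|E|\,dt\le C\eta(X+\eta\omega).$$
By the lower bound in (9), the left side is at least $c\eta^2/\Gamma^4$. Hence
$$c\,\eta\,e^{-CX}\le X+\eta\omega.$$
Either $CX\ge\frac12\ln(2\eta)$, or this inequality gives $X\ge c\sqrt\eta-o(1)$. In both cases $X\ge c\ln(2\eta)$. ∎

Theorems 1 and 2 answer Problem 1.

## 4 Control under Large Measurement Error

In this section, we construct a strategy that nearly attains both lower bounds.

### 4.1 Robust Control Strategy

Let $\Theta_t$ be the compact set of scenarios whose susceptible state, under the applied input, is within $v$ of every report $\hat S$ up to time $t$. Our strategy ignores $\hat I$. Every member of $\Theta_t$ could therefore be the true scenario, and statements proved for the true scenario up to time $t$ hold for all members.

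Suppose two members of $\Theta_t$ both have $w\le1$ and $S\ge1/2$ on $[0,t]$. Their susceptible states differ by at most $2v+\beta_+h\varepsilon$ there, so
$$|\sigma|\le Cv,\qquad \omega P=(\beta'-\beta)S-(\gamma'-\gamma)+O(v).\tag{10}$$

The strategy uses a large constant $C_0$ and a large integer $n_0$, both fixed before $\varepsilon$. The constants $c,C$ in Lemmas 3–5 do not depend on them. Set
$$\delta=\bar u-r_+,\qquad A=2+\beta_+(1+1/\delta),\qquad N=2\eta+C_0,$$
$$K=\Lambda N+\ln\tfrac1\varepsilon,\qquad M=K+m\ln\tfrac1\varepsilon,\qquad T_0=MN^3,\qquad T_1=3T_0e^{\Lambda N}.$$

Let $k=\beta_-/4$ and $n=\lceil\log_2\eta\rceil+n_0$. We build a step function $q_*(s)$ from two kinds of pieces. A *slow* piece has value $k^2$ and length $\pi/(2k)$. A *fast* piece has value $4k^2$ and length $\pi/(4k)$. The function consists of $n$ slow–fast pairs, then $2n$ fast–slow pairs, then $n$ slow–fast pairs.

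**Definition 1 (Robust Control Strategy).** The strategy has four stages.

1. *Sweep.* Apply $u=\bar u$ until time $K/\delta$, and $u=r_+$ until $T_0$. Then apply $u=\rho-B(\rho)/N$, where $\rho=r_+$ up to $T_0$ and $t\dot\rho=-B(\rho)/N$ afterwards. The stage ends at the first sampling time $t_1$ with $\hat S<1-v-A\varepsilon$.
2. *Hold.* At each sampling time $t$, apply the least constant input that keeps $w\le1$ during the next step for all members of $\Theta_t$. Stop at the first sampling time $t_2\ge t_1+\varepsilon^{-3/4}$.
3. *Probe.* Choose $\theta^\circ\in\Theta_{t_2}$, and steer its value $q^\circ$ to $q_*(\omega(t-t_2))$. Use $u=\bar u$ when $q^\circ>q_*$, $u=0$ when $q^\circ<q_*$, and $u=x^\circ-\beta^\circ I^\circ$ at equality. Stop at the time $t_3$ when $q_*$ ends.
4. *Finish.* Choose a new $\theta^\circ\in\Theta_{t_3}$. Apply $u=0$ until $w^\circ=e^{-\omega}$, then $u=x^\circ$ until the time $t_4$ when $x^\circ=0$, and then $u=0$.

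The sweep reveals the epidemic at the pace allowed by Theorem 1. The hold identifies $\beta$. The probe exposes the oscillation used in Theorem 2, so that the last stage needs only a margin $\omega$.

### 4.2 Feasibility and Estimation Error

**Lemma 3.** *During the sweep, $u\in[0,\bar u]$ and $w\le1$. Moreover,*
$$t_1\le T_1,\quad w(t_1)\ge c/N,\quad |x(t_1)-\rho(t_1)|\le N^{-3},\quad 1-S(t_1)\le Cv.$$

**Proof.** Let $t_*$ be the earliest of $t_1$, $T_1$, the first time $w=1$, and the first time $\rho=r_-/2$. We work on $[0,t_*]$ and show that $t_*=t_1$. For large $C_0$, we have $K/\delta\le T_0$ and $u\in[0,\bar u]$. No report before $t_*$ has ended the stage, so
$$1-S\le(2\eta+A+\beta_+h)\varepsilon.\tag{11}$$
Let $r=\beta-\gamma$, $\bar x(t)=t^{-1}\int_0^tx$ and $z=t(\bar x-\rho)$. Then $r-Cv\le x\le\bar x\le r$. For $t\ge K/\delta$ we have $\int_0^tu=K+t\rho$, and so
$$\ln w=\ln w(0)-K+z.$$
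In particular $z\le M$. Also $z<0$ on $(0,T_0]$. Let $t_0$ be the first positive zero of $z$.

Up to $\min\{t_0,t_*\}$, we have $w\le\frac12\max\{e^{-\delta t},e^{-K}\}$. Since $T_1e^{-K}=3\varepsilon MN^3=o(1)$, this gives $1-S\le(A-1)\varepsilon$, so no report can end the stage. Furthermore $\rho\ge\bar x\ge r_--Cv$. For $t\ge T_0$, this implies
$$t=T_0\exp\Big(N\int_\rho^{r_+}\frac{dr}{B(r)}\Big)\le2T_0e^{\Lambda N}.$$
Hence $t_0<t_*$ and $t_0\le2T_1/3$.

Whenever $z\ge0$ on $[t_0,t_*]$, we have
$$x-\rho=z/t-(\bar x-x)\in[-Cv,\,M/T_0],$$
so $|x-\rho|\le N^{-3}$. We also have $\rho\le r$, and thus $B(\rho)\le\beta$. Since $\dot z=x-\rho+B(\rho)/N$,
$$\frac{\beta_-}{2N}\le\dot z\le\frac\beta N+\frac1{N^3}.\tag{12}$$
Therefore $z$ stays nonnegative, and these bounds hold on all of $[t_0,t_*]$. They give $\rho>r_-/2$ and $t_*-t_0\le2NM/\beta_-<T_1/3$.

It remains to exclude $w=1$. We have $\dot I=\dot z\,(-\dot S)/(\beta S)$. For large $C_0$, (11) and (12) yield
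$$w\le e^{-K}+\frac{1+1/N}{N}\,(2\eta+A+\beta_+h)\le\frac1N+\Big(1+\frac1N\Big)\Big(1-\frac2N\Big)<1.$$
Thus $t_*=t_1$. Finally $1-S(t_1)>A\varepsilon$, so $S(t_0)-S(t_1)\ge\varepsilon$. The lower bound in (12) gives $w(t_1)\ge\beta_-/(2\beta_+N)$. ∎

After the sweep, the infection level is known within a factor $CN$. The next stage sharpens this by observing the decline of $S$ over long windows.

**Lemma 4.** *The hold is well defined, keeps $w\le1$, and has $\int_{t_1}^{t_2}u(1-w)\le C/\omega$. At time $t_2$, every member of $\Theta_{t_2}$ has $w\ge1/2$, and any two members satisfy*
$$|E|+|P|\le C\eta\omega,\qquad|\lambda|\le C\eta\varepsilon^{3/4}=o(\omega).$$

**Proof.** The inputs allowed at a step form a closed set containing $r_+$, so the least one exists. Throughout the stage, $1-S\le C\varepsilon^{1/4}$ and $x\ge r_-/2$.

Suppose $u>0$ on a step $[t,t+h]$. We claim that some $\theta'\in\Theta_t$ has $\ln w'(t+h)\ge-\beta_+^2h^2\varepsilon$. Otherwise, by compactness, the opposite inequality persists for all members under a slightly smaller input, with $w'\le2$. The function $s\mapsto\ln w'(t+s)+\beta_+^2\varepsilon s^2$ is then convex, and nonpositive at $s=0$ and $s=h$. The smaller input would be allowed, a contradiction.

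Let $\theta$ be the true scenario, and put $\Delta(t)=\max_{\theta'\in\Theta_t}|E(t+h)|$. The cases $u=0$ and $u>0$ together give
$$\ln w(t+h)\ge\min\{\ln w(t)+r_-h/2,\ -\Delta(t)-C\varepsilon\}.\tag{13}$$
Since $\ln w$ is concave on each step, lower bounds at sampling times extend to the times between them.

For $\theta'\in\Theta_t$, write $D=E+\lambda$. We have $|\ddot D|=|\ddot E|\le\beta_+^2\varepsilon$ on $[t_1,t+h]$. By (8), (10) and the mean value theorem, every subinterval of $[t_1,t]$ of length $l$ contains a point where
$$|e^D-1|\le\frac{C\eta}{l\,w}.\tag{14}$$

*Step 1: a constant lower bound on $w$.* Let $\ell=N^3\ge3h$, and note that $\varepsilon\ell^2=o(1)$. Lemma 3 gives $|E(t_1)|\le\ln(CN)$ and $|\dot E(t_1)|\le2/\ell$. Hence $\Delta(t)\le\ln(C_1N)$ for $t\le t_1+\ell$, with a constant $C_1$. As long as this bound holds, (13) keeps $w\ge c/N$.

Now let $t\ge t_1+\ell$, and suppose $w\ge c/N$ on $[t_1,t]$. By (14), the first and last thirds of $[t-\ell,t]$ each contain a point with $|e^D-1|\le C/N\le1/2$. Linear extrapolation from these points gives $|D(t+h)|\le5+o(1)$. Thus
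$$\Delta(t)\le6+\ln(\beta_+/\beta_-)\le\ln(C_1N).$$
By induction, this holds at all later steps of the stage. By (13), $w\ge c$ from time $t_1+\ell+C\ln N$ on, and in particular on $[t_1+1/\omega,t_2]$.

*Step 2: the state error.* Take a sampling time $t\in[t_1+2/\omega,t_2]$ and $\theta'\in\Theta_t$. On the window $[t-1/\omega,t]$, (10) gives $D=Q+O(\eta\omega)$, where
$$\dot Q=(\beta'-\beta)S-(\gamma'-\gamma),\qquad|\ddot Q|\asymp|\lambda|\varepsilon.$$
Split the window into five equal parts. By (14), the first, third and fifth parts each contain a point with $|Q|\le C\eta\omega$. The second divided difference at these points is $O(\eta\omega^3)$, and it equals $\ddot Q/2$ somewhere in the window. Hence $|\lambda|\le C\eta\omega$.

It follows in turn that $|\ddot Q|\le C\eta\omega^3$, $|\dot Q|\le C\eta\omega^2$ and $|Q|\le C\eta\omega$ on the window. Therefore $|E(t)|+|P(t)|\le C\eta\omega$. For $t<t_2$, this also gives $\Delta(t)\le C\eta\omega$. By (13), $1-w\le C\eta\omega$ on $[t_1+3/\omega,t_2]$, so
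$$\int_{t_1}^{t_2}u(1-w)\le\frac{3\bar u}\omega+C\eta\omega\varepsilon^{-3/4}\le\frac C\omega.$$

*Step 3: the parameter error.* Let $\theta'\in\Theta_{t_2}$. We have $\omega P=O(v)$ both at $t_2$ and at the first sampling time after $t_1+2/\omega$. Between these times, $S$ falls by at least $c\varepsilon^{1/4}$. Subtracting the two instances of (10) gives $|\beta'-\beta|\le Cv\varepsilon^{-1/4}$. ∎

A safety margin of order $\eta\omega$ would now suffice, at additional cost of order $\eta/\omega$. The probe reduces this cost to order $\ln(2\eta)/\omega$.

**Lemma 5.** *During the probe, $u\in[0,\bar u]$ and $w\le1$, and $t_3-t_2\le Cn/\omega$. At time $t_3$, every member of $\Theta_{t_3}$ has $c\le w\le1/2$ and $1-S=o(1)$. Any two members satisfy*
$$d(t_3)+|\lambda|\le C2^{-n_0}\omega.$$

**Proof.** The duration bound follows from the definition of $q_*$. We have $\frac d{dt}\ln q^\circ=x^\circ-\beta^\circ I^\circ-u$. While $w^\circ\le1$, we also have $1-S^\circ=o(1)$ and $x^\circ-\beta^\circ I^\circ\in[r_-/2,r_+]$. So the input is admissible, and each transition to a new value of $q_*$ takes time $O(1)$. The first transition uses $u=\bar u$, under which $I$ decreases in every scenario. After it, $k^2\le q^\circ\le4k^2$, and hence $c\le w^\circ\le1/3$.

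*Step 1: the linear system.* Use the time $s=\omega(t-t_2)$. Then $q^\circ=q_*$ outside a set of measure $O(n\omega)$. Let $\Phi(s)$ be the fundamental matrix, with $\Phi(0)$ the identity, of
$$dF/ds=P,\qquad dP/ds=-q_*F.$$
A slow piece maps $(F,P)$ to $(P/k,-kF)$, and a fast piece maps it to $(P/(2k),-2kF)$. A slow–fast pair therefore acts as $-\operatorname{diag}(1/2,2)$, and a fast–slow pair acts as its inverse. Thus $\|\Phi\|,\|\Phi^{-1}\|\le C2^n$, and $\Phi$ is the identity at the end.

*Step 2: the nonlinear error.* Compare $\theta^\circ$ with any $\theta'\in\Theta_{t_2}$, and write $\xi=(F,P)$. Lemma 4 and (10) give $|\xi(0)|\le C\eta\omega$ and $\chi(0)=o(\omega)$. Choose $\mu=C_22^n\eta\omega$, with a constant $C_2\ge1$, such that $\|\Phi(s)\xi(0)\|_1\le\mu/2$ for all $s$.

By (8), $\xi$ solves the linear system with the forcing term
$$\big(d\chi/ds,\ \ q_*F-q^\circ(e^F-1)\big).$$
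While $d\le\mu$, we have $|d\chi/ds|\le C\omega\mu$, and the integral of the norm of the forcing is at most $Cn(\omega\mu+\mu^2)\le Cn\mu^2$. Variation of constants gives
$$|\xi(s)-\Phi(s)\xi(0)|\le C4^nn\mu^2=o(\omega),\tag{15}$$
because $\eta^7\omega\to0$ by (3). Also $\chi=o(\omega)$. Hence $d$ never reaches $\mu$, and (15) holds throughout. In particular $E=o(1)$, which gives $c\le w'\le1/2$ after the first transition, and then $1-S'=o(1)$.

*Step 3: what the reports reveal.* Now compare two members of $\Theta_{t_3}$. Their vector $\xi$ is the difference of their vectors relative to $\theta^\circ$, so $\xi(s)=\Phi(s)\xi(0)+o(\omega)$. During the probe, $S$ changes by $O(n\omega)$. Thus (10) and Lemma 4 give $|P|\le C\eta\omega$ throughout.

After $n$ pairs, $P=\pm2^nP(0)+o(\omega)$. After $3n$ pairs and one more slow piece, $P=\pm k2^nF(0)+o(\omega)$. Therefore
$$|\xi(0)|\le C2^{-n}\eta\omega\le C2^{-n_0}\omega.$$
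At the end of the probe, $\xi=\xi(0)+o(\omega)$, while $\chi$ and $\lambda$ are $o(\omega)$. This proves the claim. ∎

### 4.3 Additional Control Cost

**Theorem 3.** *Under Assumption 1, for all sufficiently small $\bar I$ and all $1\le\eta=v/\bar I\le\bar I^{-1/16}$,*
$$c\left(\frac{\ln(2\eta)}{\sqrt{\bar I}}+e^{2\Lambda\eta}\right)\ \le\ \mathcal C^*\ \le\ C\left(\frac{\ln(2\eta)}{\sqrt{\bar I}}+\eta^4e^{2\Lambda\eta}\right).$$
*The strategy in Definition 1 is feasible and satisfies the upper bound.*

**Proof.** The lower bound is the average of Theorems 1 and 2, since $\eta=o(1/\omega)$. Lemmas 3–5 give feasibility up to $t_3$.

In the last stage, $w^\circ$ reaches $e^{-\omega}$ in time $O(1)$. Then $\dot x^\circ\le-c\varepsilon$ until $t_4$, so $t_4-t_3\le C/\varepsilon$. We apply Lemma 2 on $[t_3,t_4]$ to $\theta^\circ$ and the true scenario. Its factor $\Gamma$ is bounded independently of $n_0$. By Lemma 5, a large $n_0$ ensures
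$$|E|+|P|\le d+|\lambda|\le\omega/2\quad\text{on }[t_3,t_4].$$
Hence $w\le e^{-\omega/2}$ there, and $1-w\le2\omega$ whenever $u>0$.

At $t_4$ we have $|x|=\omega|P|\le\varepsilon$, so $S(t_4)-S_h=O(\varepsilon)$. Afterwards, the function $V$ from Lemma 1 is constant, and
$$I\le V(t_4)\le\varepsilon e^{-\omega/2}+O(\varepsilon^2)\le\varepsilon.$$
The strategy is therefore feasible.

The four stages contribute at most $\bar uT_1$, $C/\omega$, $Cn/\omega$ and $C/\omega$ to the integral in (4). With $C_0$ and $n_0$ now fixed, we have $n\le C\ln(2\eta)$ and
$$T_1\le C\big(\eta+\ln\tfrac1\varepsilon\big)\eta^3e^{2\Lambda\eta}.$$
If $(8\Lambda+1)\eta\ge\ln(1/\varepsilon)$, this is at most $C\eta^4e^{2\Lambda\eta}$. Otherwise it is at most $C\varepsilon^{-1/4}\ln^4(1/\varepsilon)\le C/\omega$. ∎

Theorem 3 answers Problem 2. Comparing its bounds with $J^*\asymp1/\bar I$ answers Problem 3.

**Corollary 1 (Noise Threshold).** *Let Assumption 1 hold with $\Lambda>0$, let $\bar I\to0$, and put*
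$$v_c=\frac{\bar I\ln(1/\bar I)}{2\Lambda}.$$

1. *If $v=\kappa v_c$ for a fixed $\kappa>0$, then $\mathcal C^*=\bar I^{-\max\{1/2,\,\kappa\}+o(1)}$.*
2. *If $\limsup v/v_c<1$, there are feasible strategies with $\sup_{\theta,\,\mathrm{errors}}J/J^*\to1$.*
3. *If $\liminf v/v_c>1$, then $\sup_{\theta,\,\mathrm{errors}}J/J^*\to\infty$ for every choice of feasible strategies.*

*Parts 2 and 3 do not require (3).*

**Proof.** For $v=\kappa v_c$, condition (3) holds for small $\bar I$, and $e^{2\Lambda\eta}=\bar I^{-\kappa}$. Part 1 follows from Theorem 3. A strategy that is feasible for one error bound is feasible for every smaller one, with no larger worst-case additional cost. So $\mathcal C^*$ is nondecreasing in $v$. Parts 2 and 3 now follow from Part 1 and Lemma 1. ∎

**Remark 2.** The estimator in [7, Cor. 1] supplies a box of half-width $b$ around $(\hat\beta,\hat\gamma)$. For a fixed box of this form that satisfies Assumption 1,
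$$\Lambda=\ln\frac{\hat\beta+b}{\hat\beta-b}+\frac{2b}{\hat\beta-b}=\frac{4b}{\hat\beta}+O(b^2).$$
For small $b$, the threshold is therefore near $b\,v=\hat\beta\,\bar I\ln(1/\bar I)/8$. The two errors act through their product: halving the parameter error roughly doubles the tolerable measurement error.

## 5 Conclusion

For a deterministic SIR epidemic with a small infection threshold, constant rates in a fixed box and bounded adversarial errors, we determined the noise level at which feasibility forces a loss of optimality. Errors larger than the infection threshold by a logarithmic factor can be tolerated at vanishing relative cost. Beyond that level, and within the range (3), the additional cost grows exponentially in $v/\bar I$ with exact rate $2\Lambda$.

The factor $\eta^4$ between the exponential terms remains open, and we have not optimized the constants. The sweep also drives $I$ to extremely small values, where a finite population would show extinction or reintroduction. The strategy thus establishes the limit of the model in [7] and is not a practical recommendation. Stochastic spread and time-varying rates would need a separate analysis.
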